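# A Diophantine law for the tail index in quantile index regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Tukey lambda quantile index regression of Zhang, Si, Li and Tsai (2021), extrapolation is driven by the tail index, but the error bound also needs sparse location and scale coefficients. This paper determines what remains without that sparsity. We consider heavy tails, a fixed design of rank $n$, and a parametric form on the upper tail only. Locations and scales are bounded by a large constant, all scales exceed a negative power of $\log n$, and half of them are at least one. The optimal separation for testing a constant tail exponent $\alpha$ is then never $n^{-1/2}$, and we determine the order of the logarithm of the loss at every $\alpha$. It is governed by the smallest product $qm$ with $\mathrm{dist}(q\alpha,\mathbb Z)^m\le n^{-1/2}$. At $\alpha=a/q$ in lowest terms, the separation has exact order $(\log n)^a/\sqrt n$, and the power of the logarithm rises in steps of $a$ as $\alpha$ moves away from $a/q$. For a sparse tail index and a bounded design with a sparse eigenvalue condition, we also find the minimax estimation rate, with the sharp constant in the exponent of the loss.

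*Keywords*: Diophantine approximation; Incidental parameters; Minimax lower bound; Tail index; Tukey lambda distribution.

## 1 Introduction

High quantiles are hard to estimate because few observations fall near them. The quantile index regression (QIR) of Zhang et al. (2021) assumes a parametric quantile function on an upper range of levels, fits it where data are plentiful, and extrapolates. Its main example is the Tukey lambda function
$$
Q(\tau,\theta)=\theta_1+\theta_2\,\frac{\tau^{\theta_3}-(1-\tau)^{\theta_3}}{\theta_3},
$$
where the location, scale and tail indices each depend on a linear form in $p$ covariates. Their Theorem 4 gives a localized penalized estimator with error of order $\sqrt{s\log p/n}$, where $s$ counts the nonzero coefficients of all three indices.

The three indices do not matter equally. If $\theta_3<0$, then $Q(\tau,\theta)\sim\theta_2(1-\tau)^{\theta_3}/|\theta_3|$ as $\tau\to1$. An error $\delta$ in the tail index thus produces a factor $(1-\tau)^\delta$, while errors in the other two produce a bounded factor. It is natural to ask whether $s$ can be replaced by the sparsity of the tail index alone. When $p\ge n$, each observation may then have its own location and scale, which are incidental parameters in the sense of Neyman and Scott (1948).

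Two lines of earlier work are relevant. The first assumes a Pareto-type tail with exponent $\alpha=-1/\theta_3$. If one uses only that the relative deviation from a Pareto tail is $O(1/y)$, the best rate is $n^{-1/(2+\alpha)}$; see Hall and Welsh (1984) and Carpentier and Kim (2015). Einmahl et al. (2016) allow heterogeneous scales, and Wang and Tsai (2009) let the exponent depend on covariates. Sasaki et al. (2024) obtain the rate $\sqrt{s\log p/n_0}$ from $n_0$ exceedances of an exactly Pareto tail.

The second line concerns semiparametric mixtures. For the shape of a Weibull mixture, Honoré (1990) gave an estimator, and Ishwaran (1996) found optimal rates under moment conditions on the mixing law. These rates are slower than $n^{-1/2}$. Neither line determines the rate in the QIR model.

That rate turns out to depend on the arithmetic of $\alpha$. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, and define
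$$
k(\alpha,L)=\min\{qm:\ q,m\ \text{positive integers},\ \langle q\alpha\rangle^m\le e^{-L}\}. \tag{1.1}
$$
Under the assumptions of Section 2, the contributions are as follows.

- (a) Let $L=\frac12\log n$ and $\kappa=\min\{k(\alpha,L),\sqrt L\}$. At every $\alpha$, the optimal testing separation exceeds $n^{-1/2}$ by a factor whose logarithm has order $\kappa\log(eL/\kappa^2)$.
- (b) At rational $\alpha$ we find the exact order of the separation, and near such points a staircase of rates. When $k(\alpha,L)/\sqrt L\to\infty$, we find the sharp constant in the exponent.
- (c) For a sparse tail index, the rate $\sqrt{s\log p/n}$ is lost when the location and scale are dense. The loss is smaller than every power of $n$ and larger than every power of $\log n$.

Section 2 states these results, Section 3 gives the constructions behind them, and Section 4 concludes. All proofs are in the Appendix.

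Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, $(x)_l=x(x+1)\cdots(x+l-1)$, and $\asymp$ means equality up to constant factors. Positive constants $c,C$ may change between lines and may depend on the fixed constants in the assumptions and on $\varepsilon$. The constants $C_0,C_1,C_2$ depend only on the range of $\alpha$.

## 2 Tail index inference with dense location and scale

### 2.1 The model

Fix $\tau_0\in(1/2,1)$ and $0<\alpha_-<\alpha_+<\infty$. Given fixed $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, the responses $Y_i$ are independent, with quantile functions
$$
Q_i(\tau)=\mu_i+\sigma_i\alpha_i\{(1-\tau)^{-1/\alpha_i}-\tau^{-1/\alpha_i}\},\qquad \tau\in[\tau_0,1), \tag{2.1}
$$
where $\alpha_i\in[\alpha_-,\alpha_+]$. Nothing is assumed below level $\tau_0$. With $g(t)=\log(1+e^t)$, we use the links of Zhang et al. (2021):
$$
\mu_i=\mathbf x_i'\boldsymbol\beta_1,\qquad \sigma_i=g(\mathbf x_i'\boldsymbol\beta_2),\qquad -1/\alpha_i=1-g(\mathbf x_i'\boldsymbol\beta_3).
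$$

**Assumption 1.** The design matrix has rank $n$, its entries lie in $[-1,1]$, and its first column consists of ones.

**Assumption 2.** For all $i$, $|\mu_i|\le B$ and $(\log n)^{-B}\le\sigma_i\le B$. At least half of the $\sigma_i$ are at least one.

Here $B$ is any fixed constant above a threshold that depends only on $\alpha_\pm$. No sparsity is imposed on $\boldsymbol\beta_1$ or $\boldsymbol\beta_2$. By the rank condition, every array $(\mu_i,\sigma_i)$ in Assumption 2 can occur. Assumption 1 is needed only for lower bounds, apart from its consequence $p\ge n$.

### 2.2 Testing a constant tail index

Consider testing $\alpha_i\equiv\alpha$ against $\alpha_i\equiv\alpha'$ with $|\alpha'-\alpha|\ge\rho$. Let $\rho_n(\alpha)$ be the infimum of those $\rho$ for which some test has worst-case type I and type II errors summing to at most $1/2$. The worst cases are over all laws satisfying (2.1) and Assumption 2.

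**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $L=\frac12\log n$ and $k_n=k(\alpha,L)$. The following hold for large $n$, uniformly in $\alpha\in[\alpha_-,\alpha_+]$.*

*(i) With $\kappa=\min(k_n,\sqrt L)$,*
$$
\log\{\sqrt n\,\rho_n(\alpha)\}\asymp\kappa\log(eL/\kappa^2).
$$

*(ii) Fix $\varepsilon\in(0,1/2]$ and let $\tilde k_n=k(\alpha,(1-\varepsilon)L)$. If $k_n\le\sqrt L$, then*
$$
\big(cL/\tilde k_n^2\big)^{\alpha\tilde k_n}\le\sqrt n\,\rho_n(\alpha)\le\big(CL/k_n^2\big)^{\alpha k_n}.
$$

*(iii) We have $\log\{\sqrt n\,\rho_n(\alpha)\}\le(1+o(1))\sqrt{\alpha L}$, with equality along any sequence on which $k_n/\sqrt L\to\infty$.*

**Corollary 1.** *Under the same assumptions, let $a/q\in(\alpha_-,\alpha_+)$ be a fixed fraction in lowest terms.*

*(i) $\rho_n(a/q)\asymp(\log n)^a/\sqrt n$.*

*(ii) If $\vartheta>0$ and $1/(2\vartheta)$ is not an integer, then*
$$
\rho_n(a/q+n^{-\vartheta})\asymp(\log n)^{a\lceil1/(2\vartheta)\rceil}/\sqrt n .
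$$

*(iii) For fixed $\alpha$, we have $\log\{\sqrt n\rho_n(\alpha)\}\asymp\sqrt{\log n}$ if and only if $\log(1/\langle j\alpha\rangle)=O(j^2)$ as $j\to\infty$. If $\log(1/\langle j\alpha\rangle)=o(j^2)$, as holds for almost every $\alpha$, then*
$$
\rho_n(\alpha)=n^{-1/2}\exp\{(1+o(1))\sqrt{(\alpha/2)\log n}\}.
$$

In part (i), the power $a$ is the denominator of the tail index $\theta_3=-q/a$. Testing the boundary of a finite mean costs a factor $\log n$, testing that of a finite variance costs $(\log n)^2$, and testing $\theta_3=-0.3$ costs $(\log n)^{10}$.

### 2.3 High-dimensional estimation

Now let $\boldsymbol\beta_3$ range over the vectors with at most $s$ nonzero entries for which all $\alpha_i\in[\alpha_-,\alpha_+]$.

**Assumption 3.** For a constant $c_0>0$, we have $s\ge2$, $s\log p\le n^{1-c_0}$, and $n^{-1}\sum_i(\mathbf x_i'\mathbf v)^2\ge c_0\|\mathbf v\|^2$ for all $2s$-sparse $\mathbf v$.

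**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $N=n/(s\log p)$. Then*
$$
\inf_{\widehat{\boldsymbol\beta}}\ \sup E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_3\|
=\sqrt{\frac{s\log p}{n}}\ \exp\Big\{(1+o(1))\sqrt{\frac{\alpha_+}{2}\log N}\Big\},
$$
*where the supremum is over all such $\boldsymbol\beta_3$ and all laws satisfying (2.1) and Assumption 2.*

Thus the tail coefficients can be estimated at almost the rate of Zhang et al. (2021) without sparse location and scale coefficients, and no estimator removes the remaining factor.

## 3 Constructions

### 3.1 The tail expansion

The arithmetic enters through the set $\Gamma_\alpha=\{\alpha j+l:\ j,l\ \text{positive integers}\}$.

**Lemma 1.** *Let $Y$ satisfy (2.1) with $|\mu|,\sigma\le B$, and put $b=\alpha\sigma$ and $v=\mu-b$. For $y\ge C$,*
$$
P(Y>y)=\Big(\frac b{y-v}\Big)^{\alpha}+\sum_{j\ge2}\sum_{i=1}^{j-1}d_{ji}\Big(\frac b{y-v}\Big)^{\alpha j+i}
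=b^\alpha y^{-\alpha}+\sum_{j,l\ge1}A_{jl}\,y^{-\alpha j-l}. \tag{3.1}
$$
*Here $|d_{j1}|\ge1/j$, $|d_{ji}|\le\min(C_0^j,j^{C_0i})$ and $|A_{jl}|\le\sigma^\alpha C^{j+l}$. The first two $\alpha$-derivatives of $A_{jl}$ are bounded by $C^{j+l}$. For a full Tukey lambda law with $|\mu|,\sigma\le1$, the constant $C$ depends only on $\alpha_\pm$.*

An estimating function that is insensitive to $(\mu,\sigma)$ must nearly annihilate these powers of $y$. When $\alpha$ is near a fraction, the exponents cluster and fewer conditions are needed.

### 3.2 Covers and packings

For a finite multiset $Z\subset[\alpha+\frac12,\infty)$, define
$$
\Pi_Z(z)=\prod_{\gamma\in Z}\frac{\gamma-z}{\gamma+z-\alpha},\qquad D_Z=\frac1{\Pi_Z(\alpha)}=\prod_{\gamma\in Z}\frac{\gamma}{\gamma-\alpha}.
$$
This is a Blaschke product for the half-plane $\operatorname{Re}z>\alpha/2$. We only consider $Z$ with $\log D_Z\le C_1\sqrt L$ and at most $C_1x^2$ points in each $[0,x]$.

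- $Z$ is an *$L$-cover* if $|\Pi_Z(\gamma)|\le e^{-L}$ for all $\gamma\in\Gamma_\alpha\cap[0,L]$.
- $Z$ is an *$(L,\varepsilon)$-packing* if it consists of distinct points $\alpha j+l$ with $2\le j\le L^{2/3}$ and $1\le l\le\varepsilon^2L$, and $|\Pi_{Z\setminus\{\gamma\}}(\gamma)|\ge e^{-(1+\varepsilon)L}$ for all $\gamma\in Z$.

In the next three results, $\varepsilon$ is small and fixed, and $L$ is large. Covers give upper bounds and packings give lower bounds.

**Proposition 1.** *For an $L$-cover $Z$, there is a function $\psi_\alpha$ with $|\psi_\alpha|\le CD_Z^2$ and the following property. If $Y$ satisfies (2.1) with exponent $\alpha'$, where $|\alpha'-\alpha|\le1/L$ and $|\mu|,\sigma\le B$, then*
$$
E\psi_\alpha(Y)=\sigma^{\alpha'}\{w\cdot(\alpha'-\alpha)+O(D_Ze^{-L})\},\qquad E\psi_\alpha^2(Y)\le CD_Z^2,
$$
*for some $w\in[c,C]$.*

**Proposition 2.** *For an $(L,\varepsilon)$-packing $Z$, there are laws $P_\delta$, $|\delta|\le e^{-(1+7\varepsilon)L}$, with*
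$$
\chi^2(P_\delta,P_0)\le C\delta^2/D_Z^2 .
$$
*Each $P_\delta$ is a mixture of laws satisfying (2.1) with exponent $\alpha+\delta$, $|\mu|\le B$ and $L^{-B}\le\sigma\le1$. The laws with $\sigma\ne1$ have total weight at most $e^{-\varepsilon L/2}$.*

**Proposition 3.**

*(i) If $k=k(\alpha,L)\le\sqrt L$, there is an $L$-cover with $\log D_Z\le\alpha k\log(L/k^2)+Ck$.*

*(ii) For each positive integer $k\le\min\{k(\alpha,L),2\sqrt L\}$, there is an $(L,\varepsilon)$-packing with $\log D_Z\ge\alpha k\log(L/k^2)-Ck$.*

*(iii) There is always an $L$-cover with $\log D_Z=(1+o(1))\sqrt{\alpha L}$. If $k(\alpha,L)/\sqrt L\to\infty$, there is also such an $(L,\varepsilon)$-packing.*

The tools have a long history. Eliminating individual effects by moment functions is the idea of functional differencing (Bonhomme, 2012). Blaschke products are classical in Müntz approximation (Borwein and Erdélyi, 1995). The duality used for Proposition 2 follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). The density used for Proposition 3(iii) solves a constrained equilibrium problem of the kind introduced by Rakhmanov (1996). Coman and Poletsky (2010) found related Diophantine effects for polynomials in $e^z$ and $e^{\alpha z}$.

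## 4 Conclusions and discussions

For heavy-tailed Tukey lambda QIR, dropping the sparsity of the location and scale has a subpolynomial but unavoidable cost for the tail index. Its pointwise size is governed by the integer (1.1).

Several questions remain open. When $k(\alpha,L)\asymp\sqrt L$, we determine only the order of the logarithm of the loss. The lower bounds use a vanishing fraction of observations with small scales or with a non-Tukey lower half, so they do not cover scales bounded away from zero or a model specified at all levels. Finally, the estimator in Theorem 2 uses exhaustive search.

## Appendix: Technical details

### A.1 Proofs of the main results

In this subsection $L\asymp\log n$. Define the bounded functions
$$
\varphi_\alpha^\pm(y)=\pm\{e^{-\alpha}I(y>L^2)-I(y>eL^2)\}-L^{-3/2}I(y>L^2).
$$
By Lemma 1, their means under exponent $\alpha'$ are
$$
P(Y>L^2)\{\pm(e^{-\alpha}-e^{-\alpha'})-L^{-3/2}+O(L^{-2})\}.
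$$
Assumption 2 therefore gives
$$
E\varphi^\pm_\alpha\le0\ \text{ if }|\alpha'-\alpha|\le L^{-2},\qquad E\varphi_\alpha^\pm\ge L^{-C}\ \text{ if }\pm(\alpha'-\alpha)\ge\frac1{3L}. \tag{A.1}
$$

**Proof of Theorem 1.** Take an $L$-cover $Z$. Reject if $|\sum_i\psi_\alpha(Y_i)|>CD_Z\sqrt n$, or if either sum $\sum_i\varphi_\alpha^\pm(Y_i)$ exceeds $C\sqrt n$. Apply Chebyshev's inequality, using Proposition 1 when $|\alpha'-\alpha|\le1/L$ and (A.1) otherwise. Since $e^{-L}=n^{-1/2}$ and half of the scales are at least one,
$$
\rho_n(\alpha)\le CD_Z/\sqrt n .
$$
Proposition 3(i) and (iii) now give all the upper bounds.

Next take a small $\varepsilon'>0$, put $L_1=(1-8\varepsilon')L$, and let $Z$ be an $(L_1,\varepsilon')$-packing. Let $\delta=\pm cD_Z/\sqrt n$, with the sign chosen so that $\alpha+\delta\in[\alpha_-,\alpha_+]$. As $D_Z=n^{o(1)}$, Proposition 2 applies at level $L_1$. For small $c$, the product laws $P_\delta^n$ and $P_0^n$ are within $1/4$ in total variation.

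Each product law arises by drawing the law of every $Y_i$ independently from the mixing distribution. These draws satisfy Assumption 2 with probability tending to one, and they are QIR models by Assumption 1. Hence
$$
\rho_n(\alpha)\ge cD_Z/\sqrt n .
$$

For part (ii), use Proposition 3(ii) with $k=\tilde k_n$ and $8\varepsilon'\le\varepsilon$. For the other parts, note that multiplying $m$ by $\lceil1/t\rceil$ in (1.1) gives
$$
k(\alpha,L)\le\lceil1/t\rceil\,k(\alpha,tL),\qquad 0<t\le1. \tag{A.2}
$$
Thus $k(\alpha,L_1)\ge k_n/2$. Part (i) follows by taking $k=\min\{k(\alpha,L_1),\lfloor c\sqrt L\rfloor\}$ with $c$ small. Part (iii) follows from Proposition 3(iii) on letting $\varepsilon'\to0$. ∎

**Proof of Corollary 1.** In (i) and (ii), $\langle j\alpha\rangle$ stays away from zero for bounded $j$ not divisible by $q$. Hence, for small $\varepsilon$ and large $n$, we have $k_n=\tilde k_n=q$ in (i), and $k_n=\tilde k_n=q\lceil1/(2\vartheta)\rceil$ in (ii). Apply Theorem 1(ii).

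For (iii), put $e_j=\log(1/\langle j\alpha\rangle)$. If $e_j\le tj^2$ and $me_j\ge L$, then $jm\ge\sqrt{L/t}$. For each fixed $j$ with $e_j<\infty$, the condition $me_j\ge L$ forces $m\ge cL$. So $e_j=O(j^2)$ gives $k_n\ge c\sqrt L$, and $e_j=o(j^2)$ gives $k_n/\sqrt L\to\infty$.

Conversely, suppose that $\alpha$ is irrational and $e_j/j^2\to\infty$ along a subsequence. Choose $n$ with $L\in[e_j-1,e_j]$. Then $k_n\le j=o(\sqrt L)$, and Theorem 1(i) shows that the logarithm of the loss is $o(\sqrt L)$. The rational case is covered by part (i). ∎

**Proof of Theorem 2.** *Upper bound.* Let $L=\frac12\log N$. Take the functions $\psi_\alpha$ from the covers in Proposition 3(iii), whose values $D_Z$ are at most $D=\exp\{(1+o(1))\sqrt{\alpha_+L}\}$.

Identify a parameter with its vector of exponents. Let $\mathcal N$ be a maximal set of parameters that is $1/n$-separated in the maximum norm of these vectors. The link is bi-Lipschitz on the relevant range, so a volume bound on each support gives $\log|\mathcal N|\le Cs\log p$. Put $t=Cs\log p$ with $C$ large.

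For $\mathbf a,\mathbf a'\in\mathcal N$, let $\mathbf d=\mathbf a'-\mathbf a$ and $J_\pm=\{i:\pm d_i>1/(2L)\}$. Let $\mathbf d^0$ be $\mathbf d$ with the entries in $J_+\cup J_-$ set to zero. Accept $\mathbf a$ if, for every $\mathbf a'$ and both signs,
$$
\sum_{i\in J_\pm}\varphi^\pm_{a_i}(Y_i)\le C\sqrt{|J_\pm|t},\qquad
\sum_id_i^0\psi_{a_i}(Y_i)\le C\big(D\sqrt t\,\|\mathbf d^0\|+D^2t\big). \tag{A.3}
$$
The estimator is any accepted element, or any element of $\mathcal N$ if none is accepted.

Let $\mathbf a^*\in\mathcal N$ be within $1/n$ of the truth. Consider the pairs in which one member is $\mathbf a^*$. By the Hoeffding and Bernstein inequalities, with probability at least $1-1/n$, all their sums in (A.3) deviate from their means by at most half of the right sides.

For $\mathbf a=\mathbf a^*$, the first means are nonpositive by (A.1), and the second is $O(D\sqrt t\|\mathbf d^0\|)$ by Proposition 1. So $\mathbf a^*$ is accepted.

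For any accepted $\mathbf a$, take $\mathbf a'=\mathbf a^*$. The means are then at least $L^{-C}|J_\pm|$ and $L^{-C}\|\mathbf d^0\|^2-CD\sqrt t\|\mathbf d^0\|$. Hence $|J_\pm|\le L^Ct$ and $\|\mathbf d^0\|^2\le L^CD^2t$. Assumption 3 gives $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_3\|\le L^CD/\sqrt N$. It also makes the parameter set bounded, so the exceptional event is negligible.

*Lower bound.* Fix a quadratic irrational $\alpha\in(\alpha_-,\alpha_+)$, let $L=\frac12(1-8\varepsilon)\log N$, and take the packing $Z$ of Proposition 3(iii). Put $h=D_Z/(\sqrt N\log n)$.

Start from the intercept that gives exponent $\alpha$, and add a vector $\boldsymbol\Delta$ with $s-1$ other entries equal to $\pm h/\sqrt{s-1}$. By Hoeffding's inequality, at least half of these vectors satisfy $\max_i|\mathbf x_i'\boldsymbol\Delta|\le Ch\sqrt{\log n}$. Two of them within distance $h/2$ share at least $7/8$ of their supports. The fraction that are this close to a given vector is therefore at most
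$$
2^{s-1}\{(s-1)/(p-1)\}^{7(s-1)/8}\le e^{-cs\log p}.
$$
We thus obtain an $h/2$-separated family of log-cardinality at least $cs\log p$, with all $|\alpha_i-\alpha|\le Ch\sqrt{\log n}$.

Give $Y_i$ the law $P_{\alpha_i-\alpha}$ of Proposition 2. The Kullback–Leibler divergence from $P_0^n$ is at most $Cnh^2\log n/D_Z^2=o(s\log p)$. The mixing draws again satisfy Assumption 2 with probability tending to one. Fano's inequality bounds the risk below by $ch$. Now let $\varepsilon\to0$ and $\alpha\to\alpha_+$. ∎

### A.2 Proofs of Lemma 1 and Propositions 1 and 2

**Proof of Lemma 1.** Put $t=P(Y>y)$, $u=b/(y-v)$ and $h(t)=(1-t)^{-1/\alpha}-1$. For large $y$, equation (2.1) reads $t=u^\alpha\{1+uh(t)\}^{-\alpha}$. Treating $u^\alpha$ as a separate variable, Lagrange inversion gives the first series, with
$$
d_{ji}=\frac1j\binom{-\alpha j}{i}[t^{j-1}]\,h(t)^i .
$$
In particular $|d_{j1}|=\alpha(1/\alpha)_{j-1}/(j-1)!\ge1/j$. The coefficients of $h$ are nonnegative, so evaluating $h^i$ at $t=1/2$ and at $t=1-1/j$ gives the two upper bounds.

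The second series follows from $(y-v)^{-\gamma}=\sum_l(\gamma)_lv^ly^{-\gamma-l}/l!$ and $(\gamma)_l/l!\le2^{\gamma+l}$. The bound $C^{j+l}$ persists for complex $\alpha$ near $[\alpha_-,\alpha_+]$, and Cauchy's estimate bounds the derivatives. ∎

We will use the estimate
$$
|\Pi_Z(x)|+|\Pi_Z'(x)|\le e^{C_0x}/D_Z,\qquad x\ge\alpha+\tfrac12. \tag{A.4}
$$
To prove it, let $|z-x|\le1/4$. Every factor of $\Pi_Z(z)$ has modulus at most one, and a factor with $\gamma\ge x$ has modulus at most $(\gamma-\alpha)/\gamma$. The counting bound on $Z$ gives $\sum_{\gamma<x}\log\{\gamma/(\gamma-\alpha)\}=O(x)$. Cauchy's estimate then yields (A.4).

**Proof of Proposition 1.** Write $D=D_Z$ and let
$$
\Psi(z)=D\,(z-\alpha)(z+1)^{-3}\,\Pi_Z(z).
$$
This rational function has its poles in $\operatorname{Re}z<0$, so it is the Laplace transform of a real function $\phi$. On the imaginary axis $|\Pi_Z|\le D$, and Laplace inversion gives $|\phi|\le CD^2$. For a large constant $R$, put $\psi_\alpha(y)=\phi\{\log(y/R)\}I(y>R)$.

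We have $|\alpha'-\alpha|\sum_{\gamma\in Z}1/\gamma=O(1)$. Comparing factors therefore shows that $|\Pi_Z|\le C$ on $\operatorname{Re}z=\alpha'/2$ and that $\Pi_Z(\alpha')\asymp1/D$. By Lemma 1 and Plancherel's theorem,
$$
E\psi_\alpha^2\le C\int_0^\infty\phi^2(u)e^{-\alpha'u}du\le CD^2 .
$$

With $\gamma'=\alpha'j+l$, termwise integration of (3.1) gives
$$
E\psi_\alpha=\alpha'(\alpha'\sigma/R)^{\alpha'}\Psi(\alpha')+\sum_{j,l\ge1}A_{jl}\gamma'R^{-\gamma'}\Psi(\gamma').
$$
Here $\Psi(\alpha')$ is $\alpha'-\alpha$ times a factor in $[c,C]$. At $\gamma=\alpha j+l$, the cover property for $\gamma\le L$ and the bound $|\Pi_Z|\le1$ for $\gamma>L$ give $|\Psi(\gamma)|\le CDe^{\gamma-L}$. By (A.4),
$$
|\Psi(\gamma')|\le C^{j+l}\big(|\alpha'-\alpha|+De^{-L}\big).
$$
The sum is therefore at most
$$
(\sigma/R)^{\alpha'}\big(|\alpha'-\alpha|+De^{-L}\big)\sum_{j,l\ge1}C^{j+l}R^{-\alpha'(j-1)-l}.
$$
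The last series tends to zero as $R\to\infty$, so a large $R$ completes the proof. ∎

**Proof of Proposition 2.** Write $D=D_Z$, $M=(1+6\varepsilon)L$ and $W=C_2\log L$. Let $r_0$ be a small constant depending only on $\alpha_\pm$. Let $K$ be the set of $\theta=(\mu,\sigma)=(v+b,b/\alpha)$ with $|v|\le r_0$ and $e^{-2W}\le b\le r_0$. On $K$ we have $|\mu|\le1$ and $L^{-B}\le\sigma\le1$, provided $B\ge2C_2+1$.

Let $f_{\alpha,\theta}$ be the full Tukey lambda density, let $f_\alpha$ be the one with $\theta=(0,1)$, and put $\dot f=\partial_\alpha f_\alpha$. By Lemma 1, symmetry and smoothness, $f_\alpha\asymp(1+|y|)^{-\alpha-1}$. Its first two $\alpha$-derivatives are $O\{f_\alpha\log^2(2+|y|)\}$.

Let $\mathcal H=L^2([B,\infty),dy/f_\alpha)$. Steps 1–3 produce a signed measure $\nu$ on $K$ with
$$
\nu(K)=0,\qquad|\nu|(K)\le e^M,\qquad\Big\|\dot f-\int f_{\alpha,\theta}\,d\nu\Big\|_{\mathcal H}\le C/D. \tag{A.5}
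$$

*Step 1: duality.* For $\psi$ with $\int_B^\infty\psi^2f_\alpha\le1$, put $H(v,b)=\int_B^\infty\psi f_{\alpha,\theta}$. The distance from $\dot f$ to the convex set of integrals allowed by the first two conditions in (A.5) equals
$$
\sup_\psi\Big\{\int_B^\infty\psi\dot f-\tfrac12e^M\big(\max_KH-\min_KH\big)\Big\}.
$$
As $\|\dot f\|_{\mathcal H}\le C$, it suffices to prove that $\int_B^\infty\psi\dot f\le C/D$ whenever $H$ is within $Ce^{-M}$ of a constant $H_0$ on $K$.

Let $\Psi(z)=\int_B^\infty\psi(y)(y/B)^{-z}dy/y$. By the Paley–Wiener theorem, $\Psi$ has bounded norm in the Hardy space $H^2$ of $\operatorname{Re}z>\alpha/2$. On that space, values and first derivatives at real $x\ge\alpha$ are uniformly bounded functionals. Put $\Theta(\gamma)=\gamma B^{-\gamma}\Psi(\gamma)$, which is bounded. By (3.1),
$$
H=\sum_{j,i,l}d_{ji}\frac{(\alpha j+i)_l}{l!}\,b^{\alpha j+i}v^l\,\Theta(\alpha j+i+l). \tag{A.6}
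$$
Here $l\ge0$, and either $(j,i)=(1,0)$ with $d_{10}=1$, or $1\le i<j$.

Write $b=e^\zeta$. For small $r_0$, this series is analytic and bounded on $|v|<r_0$, $\operatorname{Re}\zeta<\log r_0$. There, the terms with $j>M$ or $i+l>M$ have moduli summing to at most $Ce^{-M}$, also after two $\zeta$-derivatives.

*Step 2: $\Psi$ is small on $Z\cup\{\alpha\}$.* We use the two-constants theorem in the following form: if $F$ is analytic with $|F|\le1$ on the unit disc and $|F|\le\epsilon$ on $(-1,1)$, then $|F(z)|\le\epsilon^{1-2|z|}$.

Apply it to $H-H_0$, first on $|v|<r_0$ and then on $|\zeta+W|<W/2$. With $r=\varepsilon r_0$, it gives
$$
|H-H_0|\le E_0:=e^{-(1+3\varepsilon)L}\qquad\text{for }|v|\le r,\ |\zeta+W|\le\pi/\alpha+1 .
$$
By Cauchy's estimate, $\partial_\zeta H$ and $\tilde H=\partial_\zeta(\partial_\zeta-\alpha)H$ are $O(E_0)$ on the set
$$
\mathcal T=\{|v|=r,\ \operatorname{Re}\zeta=-W,\ |\operatorname{Im}\zeta|\le\pi/\alpha\},
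$$
and also at $v=0$, $\zeta=-W$.

The terms with $j=1$ vanish in $\tilde H$. Let $T_{jil}$ be the modulus on $\mathcal T$ of its other terms, and let $T^*$ be the largest $T_{j1l}$ with $j\le M$ and $l+1\le M$. The terms $(j,i,l)$ and $(j,1,l+i-1)$ contain the same value of $\Theta$. For $i\ge2$, $j\le M$ and $i+l\le M$, Lemma 1 gives
$$
T_{jil}\le i^2j^{C_0i+1}\big(Me^{-W}/r\big)^{i-1}T_{j,1,l+i-1}\le L^{-3(i-1)}T^*,
$$
once $C_2$ is large. These terms sum to at most $T^*/2$.

The terms with $i=1$ are mutually orthogonal on $\mathcal T$. Taking the Fourier coefficient of the largest one gives $T^*\le CE_0+T^*/2+Ce^{-M}$, so $T^*\le CE_0$. Since $|d_{j1}|\ge1/j$, every point $\alpha j+l$ of $Z$ satisfies
$$
|\Psi(\alpha j+l)|\le E_0L^{Cj}(B/r)^l\le e^{-(1+2\varepsilon)L}.
$$
The last inequality uses $j\le L^{2/3}$, $l\le\varepsilon^2L$ and the smallness of $\varepsilon$.

At $v=0$, $\zeta=-W$, the derivative $\partial_\zeta H$ equals $\alpha e^{-\alpha W}\Theta(\alpha)$ plus terms of modulus at most $T_{ji0}$. Their sum is $O(LE_0)$. Hence $|\Psi(\alpha)|\le e^{-(1+2\varepsilon)L}$ as well.

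*Step 3: factorization.* Let $Z'=Z\cup\{\alpha\}$ and
$$
\Psi_1(z)=\sum_{\gamma\in Z'}\Psi(\gamma)\,\frac{\Pi_{Z'\setminus\{\gamma\}}(z)}{\Pi_{Z'\setminus\{\gamma\}}(\gamma)}\,\frac{2\gamma-\alpha}{z+\gamma-\alpha}.
$$
By Step 2 and the packing property, $\|\Psi_1\|_{H^2}\le L^Ce^{-\varepsilon L}\le1/D$. The function $\Psi-\Psi_1$ vanishes on $Z'$. It therefore equals $\{(\alpha-z)/z\}\Pi_Z(z)\Phi(z)$ with $\|\Phi\|_{H^2}\le C$.

By (A.4) and $\Pi_Z(\alpha)=1/D$,
$$
|\Psi(\gamma)|+|\Psi'(\gamma)|\le Ce^{C_0\gamma}/D\qquad\text{for }\gamma\in\Gamma_\alpha\cup\{\alpha\}.
$$
Differentiating the second series of (3.1) in $\alpha$ now gives
$$
\Big|\int_B^\infty\psi\dot f\Big|\le\frac CD\sum_{j\ge1,\,l\ge0}C_0^{j+l}\big(e^{C_0}/B\big)^{\alpha j+l}\le\frac CD,
$$
when $B$ exceeds a threshold depending only on $\alpha_\pm$. This proves (A.5).

*Step 4: the mixtures.* Let $\eta=e^{-\varepsilon L/2}$, so that $|\delta|e^M\le\eta^2$ and $\eta\le D^{-2}$. Choose a probability measure $\bar\nu$ on $K$ with $|\nu|\le e^M\bar\nu$, and define
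$$
p_\delta=(1-2\eta)f_{\alpha+\delta}+\int f_{\alpha+\delta,\theta}\;d\{\eta\bar\nu-(1-2\eta)\delta\nu\}.
$$
This is a nonnegative mixture of total mass $1-\eta$. Put $\Delta_\delta=p_\delta-p_0$. Taylor's formula, Lemma 1 and (A.5) give
$$
\|\Delta_\delta\|_{\mathcal H}\le C\big(|\delta|/D+\delta^2e^M+\eta|\delta|\big)\le C|\delta|/D .
$$
Since $\int\Delta_\delta=0$, the Cauchy–Schwarz inequality shows that
$$
\lambda_\delta:=\int_{-\infty}^B\Delta_\delta\Big/\int_{-\infty}^Bf_\alpha=O(|\delta|/D).
$$

It remains to hide the discrepancy below $B$. Let $F_\theta(y)=\sigma^{-1}(1+|y-\mu|/\sigma)^{-1-\alpha/2}$. Let $F$ be the multiple of $F_{(0,1)}+\int F_\theta\,d\bar\nu$ with mass $1/2$ on $(-\infty,B)$. Then $|\Delta_\delta-\lambda_\delta f_\alpha|\le C\eta^2F$. Hence
$$
u_\delta(y)=\begin{cases}F(y)-\eta^{-1}\{\Delta_\delta(y)-\lambda_\delta f_\alpha(y)\},&y<B,\\ f_{\alpha+\delta}(y-B),&y\ge B,\end{cases}
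$$
is a probability density. It satisfies (2.1) at all levels above $1/2$, with location $B$, scale one and exponent $\alpha+\delta$.

Let $P_\delta$ have density $p_\delta+\eta u_\delta$. Below $B$, it differs from $P_0$ by $\lambda_\delta f_\alpha$. Above $B$, it differs by $\Delta_\delta+\eta(u_\delta-u_0)$. The density of $P_0$ is at least $f_\alpha/2$ and at least $\eta u_0$. Therefore $\chi^2(P_\delta,P_0)\le C\delta^2(D^{-2}+\eta)\le C\delta^2/D^2$. ∎

### A.3 Proof of Proposition 3

We first give two auxiliary lemmas.

**Lemma A.1.** *Let $J$ be a set of $k\le k(\alpha,L)$ consecutive integers. For each $j\in J$,*
$$
\prod_{j'\in J\setminus\{j\}}\langle(j-j')\alpha\rangle\ge e^{-L}(2k)^{-k}.
$$

**Proof.** Assume $k\ge2$. Let $q$ minimize $\langle q\alpha\rangle$ over $1\le q<k$. The minimum is positive by (1.1), and the claim is clear if it is at least $1/(2k)$.

Otherwise, the integer nearest to $q\alpha$ is coprime to $q$, by minimality. A difference $d$ not divisible by $q$ then has
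$$
\langle d\alpha\rangle\ge1/q-k\langle q\alpha\rangle/q\ge1/(2k).
$$
If $m$ of the differences are divisible by $q$, then $qm<k$. By (1.1), they contribute at least $\langle q\alpha\rangle^m>e^{-L}$. ∎

For the second lemma, use the shifted coordinate $t=\gamma-\alpha/2$. A Blaschke factor then has modulus $e^{-G(x,t)}$, where $G(x,t)=\log\{(x+t)/|x-t|\}$. Let $G_1$ be the same kernel with $|x-t|$ replaced by $\max(|x-t|,1)$. Put
$$
\Lambda=\frac2\pi\sqrt{\alpha L},\qquad U=\Lambda^{3/2},\qquad\omega(t)=\frac{t-\sqrt{(t^2-\Lambda^2)_+}}{\alpha}.
$$

**Lemma A.2.** *Suppose that the shifted points of $Z$ are at most $U+O(1)$, and that $\int_0^{t}\omega+O(1+t)$ of them lie in $[0,t]$ for all $t\le U+O(1)$. Then $\log D_Z=(1+o(1))\sqrt{\alpha L}$. Moreover,*
$$
\sum_{t\in Z}G_1(x,t)\le L+O(L^{7/8})\qquad\text{for }\tfrac12\le x\le U+O(1),
$$
*with equality for $\Lambda\le x\le\Lambda^{5/4}$.*

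**Proof.** We have $\alpha\omega(t)=\int_0^{\min(\Lambda,t)}u(t^2-u^2)^{-1/2}du$ and
$$
\int_u^\infty\frac{G(x,t)\,dt}{\sqrt{t^2-u^2}}=\pi\arcsin\min(x/u,1).
$$
To check the second identity, substitute $t=u/\sin\phi$ and put $z=x/u$. For $z<1$, the derivative of the integral in $z$ is $\pi(1-z^2)^{-1/2}$. For $z>1$, continue through the upper half-plane and take real parts.

Fubini's theorem now gives
$$
\alpha\int_0^\infty\frac{\omega(t)}t\,dt=\frac{\pi\Lambda}2=\sqrt{\alpha L},\qquad\int_0^\infty G(x,t)\omega(t)\,dt\le\frac{\pi^2\Lambda^2}{4\alpha}=L,
$$
with equality in the second formula for $x\ge\Lambda$. Since $\omega(t)\le\Lambda^2/(\alpha t)$, truncation at $U$ changes the first integral by $O(\Lambda^{1/2})$. For $x\le\Lambda^{5/4}$, it changes the second by $O(\Lambda^{7/4})$. Replacing $G$ by $G_1$ costs $O(\Lambda)$.

On the range considered, $G_1(x,\cdot)$ has size and total variation $O(\log U)$. Integration by parts therefore replaces the two integrals by sums over $Z$, with errors $O(\log U)$ and $O(U\log U)$. Finally, $\log\{\gamma/(\gamma-\alpha)\}=\alpha/t+O(t^{-3})$. ∎

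**Proof of Proposition 3.** *Covers.* It is enough to treat the points $\gamma\le X$ for some $X\ge\sqrt L$. Indeed, add $\lceil2L\rceil$ copies of each point $2^iX\le L$, $i\ge0$. Each copy gives a factor of at most $1/2$ on $[2^iX,2^{i+1}X]$, and $\log D_Z$ grows by $O(L/X)$.

For (i), let $k=qm$ attain (1.1), and let $a$ be the integer nearest to $q\alpha$. Then $\langle q\alpha\rangle\le e^{-\sqrt L}$ and $a\ge1$. Take $X=L/k$. Include all points of $\Gamma_\alpha$ up to $k+\alpha+1$, at a cost of $O(k)$ in $\log D_Z$. Also include $m$ copies of each multiple of $1/q$ in $[k+\alpha+\frac12,X+1]$, at a cost of at most $\alpha k\log(L/k^2)+O(k)$.

A remaining point $\gamma=\alpha j+l\le X$ is within $1/2$ of the included point $\gamma^\circ=aj/q+l$, and
$$
\frac{|\gamma-\gamma^\circ|}{\gamma+\gamma^\circ-\alpha}\le\frac{j\langle q\alpha\rangle/q}{\gamma^\circ}\le\langle q\alpha\rangle .
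$$
Hence $|\Pi_Z(\gamma)|\le\langle q\alpha\rangle^m\le e^{-L}$.

For (iii), define $\Lambda$, $U$ and $\omega$ with $L+L^{15/16}$ in place of $L$. Include $\alpha j+l$ once for each pair $j,l\ge1$ with $\alpha j+l\le\Lambda+\alpha/2$. Also include $\lfloor\omega(u)\rfloor$ copies of each integer $u\in(\Lambda,U]$. The number of pairs with $\alpha j+l\le t$ is $t^2/(2\alpha)+O(t)$, so Lemma A.2 applies. As $G\ge G_1$, this treats all points up to $X=\Lambda^{5/4}$, and $L/X=o(\sqrt L)$.

*Packings.* For (ii), put $x_0=\alpha(k+1)+1$ and $X=\varepsilon^2L/k$. If $X\le2x_0$, then $L/k^2$ is bounded and the empty set will do. Otherwise, take all points $\alpha j+l\in[x_0,X]$ with $2\le j\le k+1$. They form $k$ progressions of step one, which are disjoint by Lemma A.1. Each contributes $\alpha\log(X/x_0)+O(1)$ to $\log D_Z$, as required.

Fix a point in progression $j$. In progression $j'\ne j$, the nearest point is at distance at least $\langle(j-j')\alpha\rangle$. The $u$th nearest of the other points is at distance at least $u/2$, and this also holds in progression $j$. All denominators are at most $2X$, and $\prod_{u\le X}\{u/(4X)\}\ge e^{-C_0X}$. By Lemma A.1,
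$$
|\Pi_{Z\setminus\{\gamma\}}(\gamma)|\ge e^{-L}(4kX)^{-k}e^{-C_0kX}\ge e^{-(1+\varepsilon)L}.
$$

For (iii), take for each positive integer $u\le U$ the points $\alpha j+l\in[u,u+1)$ with $2\le j\le\omega(u)-1/\alpha$. These have $j\le\Lambda/\alpha$ and $1\le l\le U+1$, and Lemma A.2 applies.

By (A.2), $\lceil\Lambda/\alpha\rceil\le k(\alpha,\varepsilon L/2)$ for large $L$. Each other progression has at most two points within distance one of a given point, and the farther of the two is at distance at least $1/2$. Lemma A.1, at level $\varepsilon L/2$, thus shows that the points are distinct. It also shows that replacing $G_1$ by $G$ in the sum over the other points adds at most $\varepsilon L/2+o(L)$. The packing inequality follows. ∎
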